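# Minimax-Optimal Aggregate and Server-Guided Feedback for Compressed Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CAFe and CAFe-S frameworks of Ortega, Huang, Li and Jafarkhani, stateless clients compress the difference between their gradient and a predictor broadcast by the server. The known guarantees require $\omega B^2<1$ and $\omega G^2B^2<1$, respectively. Here $\omega$ is the compression parameter, $B$ measures dissimilarity among clients, and $G$ measures dissimilarity between the clients and the server. We leave the clients unchanged, add two weights at the server, and prove one theorem that contains both guarantees. For $G<1$, it gives the bound $\frac{2L\Delta}{K}\big(1+\frac{\omega G^2}{1-G^2}\big)$ on the mean squared gradient after $K$ rounds, with no condition on $B$ or $\omega$. We then prove a matching lower bound for all randomized servers that see the aggregated message and know the compressor only through $\omega$. This determines the minimax rate for all parameter values, and the exact error floor when the dissimilarity bounds have additive terms. We also find the exact range of learning rates for which the original CAFe converges.

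## I. Introduction

Consider a server that trains a model $x\in\mathbb R^d$ with $N$ clients by minimizing

$$f(x)=\frac1N\sum_{n=1}^N f_n(x),$$

where $f_n$ is the differentiable loss of Client $n$. Uplink bandwidth is scarce, so clients compress their messages, often with a biased compressor. The usual remedy for bias keeps a control variate for each client. This is unattractive when clients have no persistent memory or should not be tracked.

Ortega et al. [1], [2] replace these control variates with one shared predictor. Compressed Aggregate Feedback (CAFe) uses the last aggregated update. Its server-guided version (CAFe-S) uses a gradient computed on server data. Both of their bounds become infinite as heterogeneity grows, and the CAFe bound also needs a small learning rate. Their analysis leaves open which restrictions come from the proofs, which from the algorithms, and which from sharing a predictor.

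We settle these questions. Our contributions are the following.

- **A stronger convergence theorem.** Damped CAFe recovers the three theorems of [1] and allows additive dissimilarity. For $G<1$, it attains the CAFe and CAFe-S bounds with $B^2$ replaced by $1/(1-(1-\omega)G^2)$, however large the true $B$ is, at every learning rate up to $1/L$.
- **The exact learning-rate range of CAFe.** For the unmodified algorithm, we enlarge the admissible range, improve the constant, and give a counterexample at every larger learning rate.
- **Minimax optimality.** No shared-predictor server improves on our tuned bounds by more than an absolute constant. Under the assumptions of [1], convergence can be guaranteed if and only if $\omega B^2<1$ or $G<1$.

Section II covers earlier work, and Section III defines the protocol and the algorithm. Section IV states the results, Section V illustrates them, and Section VI concludes. Complete proofs are in the Appendix.

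## II. Related Work

EF21 [3] handles arbitrary heterogeneity through per-client state, and coincides with CAFe when $N=1$. Berg Thomsen, Taylor and Dieuleveut [4], [5] analyze it tightly for strongly convex objectives and use two-cycles to show non-convergence, as we do. Induced compressors [6] and repeated compression [7] reduce bias by changing what the clients transmit. We keep the transmission rule of [1].

Ajalloeian and Stich [8] give the rate and error floor of gradient descent under relative and additive bias. Their theorem covers a server that uses only its own gradient. Our two weights are familiar devices: Chayti et al. [9] average a gradient with a biased auxiliary one, and EF-BV [10] rescales compressed differences. What we add is the choice of weight that cancels the heterogeneity term, and a proof of its optimality.

Huang et al. [7] prove a lower bound of order $L\Delta/((1-\omega)K)$ for zero-respecting methods. It does not involve $B$ or $G$. Recent lower bounds for biased oracles treat absolute bias [11], or relative error on convex problems [12]. Our setting has two further constraints. The error must come from one fixed compressor that the server can probe with arbitrary predictors, and the server's side information must be the gradient of a function.

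We build on the randomly rotated chain of Carmon et al. [13] and on the random delays of [7], [14]. Table I compares the guarantees.

**Table I.** Factor multiplying $2\Delta/(\gamma K)$, with $h=\gamma L$ and no additive dissimilarity.

| Method | Condition | Learning rate | Factor |
|---|---|---|---|
| DCGD [1, Thm. 1] | $\omega B^2<1$ | $h\le1$ | $\frac{1}{1-\omega B^2}$ |
| CAFe [1, Thm. 2] | $\omega B^2<1$ | $h\le\frac{1-\omega}{1+\omega}$ | $\frac{1-\omega}{1-\omega B^2}$ |
| CAFe-S [1, Thm. 3] | $\omega G^2B^2<1$ | $h\le1$ | $\frac{1}{1-\omega G^2B^2}$ |
| Server alone [8] | $G<1$ | $h\le1$ | $1+\frac{G^2}{1-G^2}$ |
| **Corollary 1** | $G<1$ | $h\le1$ | $1+\frac{\omega G^2}{1-G^2}$ |
| **Corollary 2** | $\omega B^2<1$ | $h\le1$ | $\frac{\max\{1-\omega,\,2h/(1+h)\}}{1-\omega B^2}$ |

## III. Proposed Framework

**Definition 1.** A compressor with parameter $\omega\in(0,1)$ is a possibly random map $\mathcal C$ with $\mathbb E\|\mathcal C(y)-y\|^2\le\omega\|y\|^2$ for all $y\in\mathbb R^d$. Its randomness is drawn afresh in each round and may be shared among clients.

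Top-$k$ is an example, with $\omega=1-k/d$. Let $f_s$ be the differentiable loss on the server's data, with $f_s=0$ if there are no such data.

**Definition 2.** A *shared-predictor server* starts at a given $x^0$. In round $k=0,\dots,K-1$, it evaluates $s^k=\nabla f_s(x^k)$, broadcasts $x^k$ and a predictor $p^k$, and receives

$$q^k=p^k+\frac1N\sum_{n=1}^N\mathcal C\big(\nabla f_n(x^k)-p^k\big).\tag{1}$$

It then chooses $x^{k+1}$. Its choices may depend on everything it has observed, on private randomness, and on $d,N,K,\omega$ and the constants in the assumptions below.

Our server uses a weight $\lambda$ to form the predictor and a weight $\theta$ to damp the decoded aggregate.

**Algorithm 1 (Damped CAFe).** Given $\gamma>0$ and $\lambda,\theta\in[0,1]$, set $g^{-1}=0$. In round $k$:

1. Compute $s^k=\nabla f_s(x^k)$.
2. Broadcast $x^k$ and $p^k=\lambda g^{k-1}+(1-\lambda)s^k$.
3. Receive $q^k$ as in (1).
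4. Set $g^k=\theta q^k+(1-\theta)s^k$ and $x^{k+1}=x^k-\gamma g^k$.

CAFe is the case $\theta=\lambda=1$, and CAFe-S is the case $\theta=1$, $\lambda=0$. The latter becomes distributed compressed gradient descent (DCGD) when $f_s=0$.

**Remark 1.** In [1], clients compress updates, which are gradients multiplied by $-\gamma$. The conventions are equivalent, since $y\mapsto-\mathcal C(-\gamma y)/\gamma$ has the same parameter $\omega$. Algorithm 1 has the same communication cost per round as CAFe.

## IV. Analysis

Write $M(x)=\frac1N\sum_n\|\nabla f_n(x)\|^2$.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.

**Assumption 2.** For some $B\ge1$ and $\zeta\ge0$, and all $x$,
$$M(x)\le B^2\|\nabla f(x)\|^2+\zeta^2.$$

**Assumption 3.** For some $G\in[0,1]$ and $\xi\ge0$, and all $x$,
$$\frac1N\sum_n\|\nabla f_n(x)-\nabla f_s(x)\|^2\le G^2M(x)+\xi^2.$$

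The assumptions of [1] have $\zeta=\xi=0$, which forces every client to be stationary wherever $f$ is. Nothing is lost by taking $G\le1$, because $f_s=0$ always satisfies Assumption 3 with $G=1$ and $\xi=0$. Throughout,

$$h=\gamma L,\qquad \mathcal E_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2.$$

### A. Analysis of Damped CAFe

Define

$$\mu=\theta\omega\lambda,\qquad \sigma=1-\theta+\theta\omega(1-\lambda),\qquad r=\theta\omega-\sigma(1-G^2).$$

**Theorem 1.** *Let Assumptions 1–3 hold. If $r\ge0$, $rB^2<\theta$ and $h\le\frac{1-\mu}{1+\mu}$, then Algorithm 1 satisfies*

$$\mathcal E_K\le\frac1{\theta-rB^2}\left(\frac{2(1-\mu)\Delta}{\gamma K}+r\zeta^2+\sigma\xi^2\right).$$

*Proof sketch.* A large $M(x)$ increases the compression error. By Assumption 3, it also forces the server gradient to be well aligned with $\nabla f(x)$. The number $r$ is the net coefficient of $M(x)$ in the resulting progress inequality. The contribution of the previous aggregate telescopes. See Appendix A.

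The choices listed after Algorithm 1 recover Theorems 1–3 of [1], including their constants. Choosing $r=0$ removes $B$ and $\zeta$ altogether.

**Corollary 1.** *Let Assumptions 1 and 3 hold with $G<1$. Take $\lambda=0$ and $\theta=\frac{1-G^2}{1-(1-\omega)G^2}$. For every $\gamma\le1/L$,*

$$\mathcal E_K\le\frac{2\Delta}{\gamma K}\left(1+\frac{\omega G^2}{1-G^2}\right)+\frac{\omega\xi^2}{1-G^2}.\tag{2}$$

Without server data, shrinking the predictor extends the CAFe bound to all learning rates up to $1/L$.

**Corollary 2.** *Let Assumptions 1 and 2 hold with $\omega B^2<1$, and let $\gamma\le1/L$. Take $f_s=0$, $\theta=1$ and $\lambda=\min\{1,\frac{1-h}{\omega(1+h)}\}$. Then*

$$\mathcal E_K\le\frac1{1-\omega B^2}\left(\frac{2\Delta}{\gamma K}\max\Big\{1-\omega,\frac{2h}{1+h}\Big\}+\omega\zeta^2\right).$$

### B. Analysis of the original CAFe

Suppose that $\alpha:=1-\omega B^2>0$, and define

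$$h_\star=\frac{2(1-\omega)}{1+\omega+\sqrt{(1+\omega)^2-\alpha(1-\omega)}},$$

$$Q(t)=(1-\omega-2\omega h)t^2-2(1-\omega)t+\alpha.$$

Note that $h_\star>\frac{1-\omega}{1+\omega}$.

**Theorem 2.** *Consider CAFe under Assumptions 1 and 2 with $\zeta=0$ and $\alpha>0$.*

*(a) If $0<h<h_\star$, then $Q$ has two real roots $t_\pm$, the number $c=\min_\pm(2t_\pm-ht_\pm^2)$ is positive, and*
$$\mathcal E_K\le\frac{2\Delta}{\gamma Kc}.$$
*For $h\le\frac{1-\omega}{1+\omega}$, we have $\frac1c\le\frac{1-\omega}{1-\omega B^2}$, strictly except at the endpoint.*

*(b) If $h\ge h_\star$, there is an instance with two quadratic clients and a deterministic compressor on which $\inf_k\|\nabla f(x^k)\|>0$.*

*Proof sketch.* Part (a) combines the descent and compression inequalities with a multiplier supplied by the S-lemma. Part (b) constructs a two-cycle that is reached from $g^{-1}=0$. See Appendix B.

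For $B=1$, we get $h_\star=2\frac{1-\sqrt\omega}{1+\sqrt\omega}$. This is the limit of the optimal EF21 tuning in [5] as strong convexity vanishes.

### C. A matching lower bound

Define

$$U(\tau)=\min\left\{\frac{\tau+\omega\zeta^2}{1-\omega B^2},\ \ \tau+\omega\,\frac{G^2\tau+\xi^2}{1-G^2}\right\},$$

where an entry is $+\infty$ if its denominator is not positive. At $\gamma=1/L$, the better of Corollaries 1 and 2 gives $\mathcal E_K\le U(2L\Delta/K)$.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix $L,\Delta>0$, parameters $\omega,B,\zeta,G,\xi$, an integer $K\ge1$, and*

$$0<u<\min\{U(c_0L\Delta/K),\ c_0L\Delta\}.$$

*There is a dimension $d$ in which, for every shared-predictor server, some instance satisfying Definition 1 and Assumptions 1–3 has*

$$\Pr\Big[\min_{0\le k\le K}\|\nabla f(x^k)\|^2\ge u\Big]\ge\tfrac12.$$

*The probability can be made to tend to one as $K\to\infty$. The instance has two clients with independent compressor randomness, or any even number of clients with shared randomness.*

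*Proof sketch.* The gradient has three parts. The first is visible but takes $K$ rounds to minimize. The second is revealed in only an $O(1-\omega)$ fraction of rounds. The third is erased by the compressor, whose error budget is enlarged by client disagreement that cancels in the average. The server loss hides the unexplored directions of the last two parts. See Appendix C.

Let $\mathcal R_K$ be the infimum over shared-predictor servers of the worst-case value of $\mathbb E\|\nabla f(x^K)\|^2$, taken over all $d$, $N$ and admissible instances.

**Corollary 3.** *For all parameter values,*

$$\tfrac12\min\{U(c_0L\Delta/K),c_0L\Delta\}\le\mathcal R_K\le\min\{U(2L\Delta/K),2L\Delta\}.$$

*The two sides differ by at most an absolute factor. If $U(0)\le c_0L\Delta$, then $\mathcal R_K\to U(0)$.*

*Proof.* For the upper bound, output a uniformly random iterate, or output $x^0$, which has $\|\nabla f(x^0)\|^2\le2L\Delta$. The lower bound and the limit follow from Theorem 3. Finally, $U(t\tau)\le tU(\tau)$ for $t\ge1$. ∎

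### D. Discussion of the theoretical results

Take $\zeta=\xi=0$ and $0<G<1$, and let $B_\star^2=1/(1-(1-\omega)G^2)$. Then

$$1+\frac{\omega G^2}{1-G^2}=\frac{1-\omega}{1-\omega B_\star^2}=\frac1{1-\omega G^2B_\star^2}.$$

Thus (2) equals both the CAFe and CAFe-S bounds evaluated at $B_\star$. It is strictly better than both for every $B>B_\star$, and stays finite where they do not apply.

When $G<1$, the server's gradient is useful by itself. Corollary 3 quantifies what the clients add: they multiply the server's excess error $(G^2\tau+\xi^2)/(1-G^2)$ by $\omega$. This gain is small when $\omega$ is near one. For $\omega B^2\ge1$, no shared-predictor server can achieve a better order.

Without server data, both the condition $\omega B^2<1$ and the factor $1/(1-\omega B^2)$ are necessary. It was noted in [2] that the tuned upper bounds of CAFe and DCGD are comparable. Theorem 3 shows that no sharper analysis, and no other predictor, can beat them by more than a constant. The gains in Theorem 2(a) are accordingly constant factors.

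The lower bound is specific to Definition 2. It does not cover servers that inspect individual messages, exploit a known compressor, or evaluate $\nabla f_s$ many times per round. Its losses are infinitely differentiable, but only $f$ has smoothness constant $L$, as in the assumptions of [1].

## V. Worked Examples

We report no experiments. The following examples are exact calculations with $\zeta=\xi=0$.

### A. Size of the improvement

For Top-1% compression and $G^2=0.6$, the CAFe guarantee is lost at $B^2\approx1.01$, and the CAFe-S guarantee at $B^2\approx1.68$. The factor in (2) is $2.485$ for every $B$.

The gain over all earlier rows of Table I together is unbounded. Take $G^2=1-\omega$ and $B^2=1/\omega$. The DCGD and CAFe bounds do not apply. CAFe-S and the server alone both have factor $1/\omega$, while (2) has factor $2-\omega$.

### B. Failure without damping

Let $\frac1{1+\omega}\le G^2<1$ and $b=G/\sqrt{1-G^2}$. On $\mathbb R^2$, take $f=f_s=\frac12\|x\|^2$ and two clients $f\pm bx_1x_2$. Assumption 3 holds with equality. The map $\mathcal C(y)=y-(\|y\|/b,0)$ satisfies Definition 1, because $b^{-2}\le\omega$.

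At $x^0=(1,0)$, the CAFe-S clients compress $(0,\pm b)$, so $q^0=0$ and the model never moves. Damped CAFe converges on this instance by Corollary 1.

## VI. Conclusion

One server-side weight removes the heterogeneity condition from server-guided feedback. A second extends aggregate feedback to all learning rates up to $1/L$. The resulting bounds are minimax optimal among shared-predictor servers, and their error floor is exact. The minimax rate under partial participation remains open.

## Appendix: Proofs

### A. Proof of Theorem 1

Let $v^k=\nabla f(x^k)$, and define the concave function

$$D_k(y)=2\langle v^k,y\rangle-\|y\|^2=\|v^k\|^2-\|y-v^k\|^2.$$

Expanding the square gives

$$\frac1N\sum_n\|\nabla f_n(x^k)-y\|^2=M(x^k)-D_k(y).\tag{3}$$

In particular, Assumption 3 says that

$$D_k(s^k)\ge(1-G^2)M(x^k)-\xi^2.\tag{4}$$

Set $A_k=\mathbb E\|v^k\|^2$, $Y_k=\mathbb E\|g^k\|^2$ and $Z_k=\mathbb E D_k(g^k)$, with $Y_{-1}=Z_{-1}=0$. These are finite by induction on $k$.

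**Lemma 1.** *If $r\ge0$, then for all $\gamma>0$ and $K\ge1$,*

$$(\theta-rB^2)\sum_{k=0}^{K-1}A_k\le\sum_{k=0}^{K-2}\big[(1-\mu)Z_k+2\mu hY_k\big]+A_{K-1}+K(r\zeta^2+\sigma\xi^2),\tag{5}$$

$$\sum_{k=0}^{K-2}\big[Z_k+(1-h)Y_k\big]\le\frac{2\Delta}\gamma-\frac{A_{K-1}}h.\tag{6}$$

*Proof.* Let $\mathbb E_k$ denote expectation over the compression in round $k$. Jensen's inequality, Definition 1 and (3) give

$$\mathbb E_kD_k(q^k)\ge\|v^k\|^2-\omega M(x^k)+\omega D_k(p^k).$$

Apply concavity of $D_k$ to the combinations defining $g^k$ and $p^k$, and then use (4):

$$\begin{aligned}\mathbb E_kD_k(g^k)&\ge\theta\|v^k\|^2-\theta\omega M(x^k)+\sigma D_k(s^k)+\mu D_k(g^{k-1})\\&\ge\theta\|v^k\|^2-rM(x^k)-\sigma\xi^2+\mu D_k(g^{k-1}).\end{aligned}$$

For $k=0$, the last term is zero. For $k\ge1$, as in [1], smoothness gives $\|v^k-v^{k-1}\|\le h\|g^{k-1}\|$, so

$$D_k(g^{k-1})\ge D_{k-1}(g^{k-1})-2h\|g^{k-1}\|^2.$$

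Assumption 2 now yields

$$Z_k\ge(\theta-rB^2)A_k-r\zeta^2-\sigma\xi^2+\mu(Z_{k-1}-2hY_{k-1}).$$

Summing and using $Z_{K-1}\le A_{K-1}$ proves (5).

The descent lemma reads

$$f(x^{k+1})\le f(x^k)-\frac\gamma2\big[D_k(g^k)+(1-h)\|g^k\|^2\big].$$

Sum it over $k\le K-2$ and use $f(x^{K-1})-\inf f\ge\|v^{K-1}\|^2/(2L)$ to obtain (6). ∎

*Proof of Theorem 1.* The condition on $h$ is equivalent to $2\mu h\le(1-\mu)(1-h)$. Hence, by (6), the sum on the right of (5) is at most $(1-\mu)(2\Delta/\gamma-A_{K-1}/h)$. Since $h\le1-\mu$, the total coefficient of $A_{K-1}$ on the right is nonpositive. Divide by $K(\theta-rB^2)$. ∎

*Proof of Corollaries 1 and 2.* If $G<1$, the calculation behind (4) gives $(1-G^2)M(x)\le\|\nabla f(x)\|^2+\xi^2$ for all $x$. So Assumption 2 holds with some constants. The weights of Corollary 1 give

$$\mu=r=0,\qquad\frac1\theta=1+\frac{\omega G^2}{1-G^2},\qquad\frac\sigma\theta=\frac\omega{1-G^2}.$$

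For Corollary 2, take $G=1$ and $\xi=0$. Then $r=\omega$ and $\mu=\min\{\omega,\frac{1-h}{1+h}\}$. ∎

### B. Proof of Theorem 2

**Part (a).** The number $h_\star$ is the smaller root of

$$\alpha h^2-4(1+\omega)h+4(1-\omega).\tag{7}$$

Since $\alpha\le1-\omega$,

$$h_\star\le\frac{2(1-\omega)}{(1+\sqrt\omega)^2}<\min\Big\{2,\frac{1-\omega}{2\omega}\Big\}.$$

Let $h<h_\star$. Then $Q$ is strictly convex and $Q(0)>0>Q(1)$. Also, $h^2Q(2/h)$ equals (7) and is positive. Therefore $0<t_-<1<t_+<2/h$, which gives $c>0$.

Put $S(t)=2t-ht^2$. At either root of $Q$,

$$(1-\omega)S(t)=\alpha+\big(1-\omega-(1+\omega)h\big)t^2.$$

This proves the stated comparison for $1/c$.

By concavity, $S(t)\ge c$ whenever $Q(t)\le0$. The S-lemma [15] states that if a quadratic is nonnegative wherever another quadratic $Q$ is nonpositive, and $Q$ is negative somewhere, then adding some nonnegative multiple of $Q$ makes it nonnegative everywhere. Thus, for some $\nu\ge0$,

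$$S(t)-c+\nu Q(t)\ge0\qquad\text{for all }t\in\mathbb R.\tag{8}$$

The $2\times2$ coefficient matrix of (8) is positive semidefinite. We may therefore replace $1,t,t^2$ by $\|v^k\|^2,\langle v^k,g^k\rangle,\|g^k\|^2$. Taking expectations gives

$$cA_k\le Z_k+(1-h)Y_k+\nu\big[\alpha A_k-(1-\omega)Z_k-2\omega hY_k\big].$$

Sum over $k\le K-2$ and apply Lemma 1 with $\theta=1$, $\mu=r=\omega$ and $\sigma=0$:

$$c\sum_{k=0}^{K-1}A_k\le\frac{2\Delta}\gamma+\Big(c+\nu(1-\alpha)-\frac1h\Big)A_{K-1}.\tag{9}$$

If $h\ge(1-\omega)/2$, the quadratic $Q+1-\alpha$ has discriminant $4\omega(2h-1+\omega)\ge0$, and so has a real root $t_0$. By (8), $c+\nu(1-\alpha)\le S(t_0)\le1/h$. The last term of (9) can then be dropped.

If $h<(1-\omega)/2$, Theorem 1 gives $\sum_kA_k<\infty$, so $A_{K-1}\to0$. Letting $K\to\infty$ in (9) gives $c\sum_{k\ge0}A_k\le2\Delta/\gamma$, which bounds every partial sum.

**Part (b).** Let $L'=h_\star/\gamma\le L$. On $\mathbb R^3$, take

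$$f_\pm(x)=\tfrac{L'}2\|x\|^2\pm L'\sqrt{B^2-1}\,x_2x_3.$$

Their average is $L$-smooth, and Assumption 2 holds with $\zeta=0$. Let $\mathcal C(y)=y+(0,\sqrt\omega\,\mathrm{sign}(y_2),0)$ if $\|y\|\ge1$, and $\mathcal C(y)=y$ otherwise. This satisfies Definition 1.

Set $t=2/h_\star>1$ and $b=\sqrt\omega/(t-1)$. Because $h_\star$ is a root of (7), we have $(t-1)^2=\omega((t+1)^2+B^2-1)$. Equivalently,

$$b^2\big((t+1)^2+B^2-1\big)=1.\tag{10}$$

Start at $x^0=(1,b,0)/L'$. We claim that $x_3^k=0$, $v_2^k=(-1)^kb$ and $g_2^k=(-1)^ktb$ for all $k$.

In round 0, both compressor inputs have norm at least one, so $g_2^0=b+\sqrt\omega=tb$. The third coordinates cancel in the average.

Suppose the claim holds at round $k-1$. Then $x_3^k=0$ and $v_2^k=v_2^{k-1}-h_\star g_2^{k-1}=(-1)^kb$. The inputs in round $k$ have second coordinate $(-1)^k(1+t)b$ and third coordinates $\pm b\sqrt{B^2-1}$. By (10), their norms are at least one. Hence $g_2^k=(-1)^k(b+\sqrt\omega)$, which completes the induction. Thus $\|v^k\|\ge b$ for all $k$. ∎

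### C. Proof of Theorem 3

Call $y$ and $z$ *$\delta$-orthogonal* if $|\langle y,z\rangle|\le\delta\|y\|\|z\|$. In that case,

$$\|y\pm z\|^2\ge(1-\delta^2)\|z\|^2.\tag{11}$$

Fix two $C^\infty$ functions:

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
- $\kappa$ is odd, satisfies $0\le\kappa'\le1$, equals the identity on $[-1,1]$, and is constant on $[2,\infty)$. In particular, $|\kappa|\le2$.

The next lemma adapts the chain of [13]. We also need a companion function that hides the next link, with a gradient error that is essentially no larger than the guaranteed gradient norm.

**Lemma 2.** *There is an absolute constant $\ell\ge1$ with the following property. For each $T\ge1$ and $\epsilon\in(0,1)$, there is $\delta>0$ such that, in any dimension, any orthonormal $e_1,\dots,e_T$ define $C^\infty$ functions $F,\tilde F$ satisfying:*

*(a) $\nabla F$ is $\ell$-Lipschitz and $F(0)-\inf F\le\ell T$.*

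*(b) $|F-\tilde F|\le\epsilon$ and $\|\nabla F-\nabla\tilde F\|\le1+\epsilon$ everywhere.*

*(c) Suppose $0\le t<T$ and $x$ is $\delta$-orthogonal to all $e_i$ with $i>t$. Then $\|\nabla F(x)\|^2\ge1-\epsilon$. Moreover, $\nabla\tilde F(x)$ is unchanged if the $e_i$ with $i>t$ are replaced by zero, and $\nabla F(x)$ is unchanged if those with $i>t+1$ are replaced by zero.*

*Proof.* For $y\in\mathbb R^T$, put $y_0=1$ and

$$H(y)=\sum_{i=1}^T\Big[\Psi(-y_{i-1})\big(2-\kappa(y_i)\big)-\Psi(y_{i-1})\big(2+\kappa(y_i)\big)\Big].$$

Then $|H|\le4T$, and the Hessian is tridiagonal with entries bounded by an absolute constant. Also,

$$-\partial_iH=\Psi(|y_{i-1}|)\kappa'(y_i)+\Psi'(y_i)\big(2+\kappa(y_{i+1})\big)+\Psi'(-y_i)\big(2-\kappa(y_{i+1})\big),$$

where the last two terms are absent for $i=T$. Each term is nonnegative and bounded, and vanishes when $|y_i|\ge2$. Hence $\|\nabla H\|$ and $|\langle\nabla H(y),y\rangle|$ are $O_T(1)$. If $|y_T|<1$, the first index $i$ with $|y_i|<1$ has $-\partial_iH\ge1$, so $\|\nabla H(y)\|\ge1$.

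For $0<\eta\le1/4$, define

$$\Gamma_i(y)=\Psi(|y_{i-1}|)\prod_{j\ge i}\big(1-\Psi(2|y_j|)\big),\qquad\tilde H=H+\sum_{i=1}^T\eta\,\kappa(y_i/\eta)\,\Gamma_i.$$

If $\Gamma_i\ne0$, then $|y_{i-1}|>1/2$ and $|y_j|<1/2$ for all $j\ge i$. This happens for at most one $i$. Therefore $|\tilde H-H|\le2\eta$ and $\|\nabla\tilde H-\nabla H\|\le1+O_T(\eta)$.

Consider the open set where $|y_j|<\eta$ for all $j>t$. There, the summands with $i>t+1$ vanish in both sums, and no $\Gamma_i$ depends on a coordinate $y_j$ with $j>t$. The only remaining dependence of $H$ on these coordinates is the term $-\Psi(|y_t|)y_{t+1}$. The added sum cancels it. So on this set, $H$ depends only on $y_1,\dots,y_{t+1}$, and $\tilde H$ depends only on $y_1,\dots,y_t$.

Let $E=[e_1\cdots e_T]$ and $\varrho(x)=1-\Psi(\|x\|/(2R))$. Set

$$F(x)=\varrho(x)H(E^\top x)+\int_0^{\|x\|}\Psi(s/R)\,ds,$$

and define $\tilde F$ in the same way from $\tilde H$. The radial terms add $O_T(1/R)$ to the Hessian bound, in any dimension. The integral is nonnegative and vanishes at $0$. Thus (a) holds for large $R$.

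Next,

$$\nabla F=\varrho\,E\nabla H+\Psi(\|x\|/R)\frac{x}{\|x\|}+H\nabla\varrho.$$

The last term is $O_T(1/R)$. So is the inner product of the first two terms, because the second vanishes for $\|x\|\le R/2$. For large $R$, it follows that

$$\|\nabla F\|^2\ge\varrho^2\|\nabla H\|^2+\Psi(\|x\|/R)^2-\epsilon.\tag{12}$$

Fix such an $R$, choose $\eta$ small enough for (b), and let $\delta=\eta/(3R)$.

Take $x$ as in (c). If $\|x\|\le R$, the first term on the right of (12) is at least one. Otherwise, the second equals one. This gives the gradient bound. If $\|x\|<3R$, then $E^\top x$ lies in the open set above. Otherwise, $\varrho$ vanishes near $x$. In both cases the remaining claims of (c) follow. ∎

For $a>0$, a *chain of level $a$* is the function $\frac{\ell a}LF\big(\frac{Lx}{\ell\sqrt a}\big)$, with $\tilde F$ rescaled likewise. It is $L$-smooth, its initial gap is at most $\ell^2aT/L$, and gradients are multiplied by $\sqrt a$.

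*Proof of Theorem 3.* Translate so that $x^0=0$. Set $c_0=1/(17\ell^2)$ and $\tau=c_0L\Delta/K$. We treat $u>\tau$. If $u\le\tau$, keep only the first block below, take all losses equal to $f$, and use the identity compressor. Steps 4 and 5 then apply to that block alone.

**Step 1: Parameters.** Define

$$W=\max\Big\{0,\ u-\frac\tau{1-\omega}\Big\},\qquad a=u-\tau-W,\qquad V_0=\frac{1-\omega}\omega W.$$

Then $0<a\le\tau/(1-\omega)$. The hypothesis $u<U(\tau)$ gives

$$(1-\omega B^2)u<\tau+\omega\zeta^2,\qquad(1-G^2)\frac{u-\tau}\omega<G^2\tau+\xi^2.$$

When $W>0$, the first inequality is equivalent to (13) below with $V=V_0$. Since $u-\tau+V_0\le(u-\tau)/\omega$, the second implies (14) with $V=V_0$:

$$V<(B^2-1)u+\zeta^2,\tag{13}$$

$$u-\tau+(1-G^2)V<G^2u+\xi^2.\tag{14}$$

If $W>0$, fix $V>V_0$ satisfying both. Then $W+V>W/\omega$. If $W=0$, put $V=0$, so that (14) holds.

We will choose $\epsilon$ small, then $\delta$ small, and then $m$ large. Constants in $O(\epsilon)$ do not depend on $\delta$ or $m$.

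**Step 2: A random instance.** Write $x=(x_1,x_2,x_3,x_4)\in(\mathbb R^m)^4$. Draw the following independently:

- a chain $F_1$ of level $4\tau$ and length $T_1=K+1$, with a uniformly random orthonormal frame;
- a chain $F_2$ of level $a$ and length $T_2=\lceil8(1-\omega)K\rceil$, with a uniformly random orthonormal frame;
- vectors $w,z\in\mathbb R^m$ with uniform directions, $\|w\|^2=W$ and $\|z\|=1$;
- a phase $\varphi$, uniform on $[0,1]$.

Set

$$f(x)=F_1(x_1)+F_2(x_2)+\frac1{2L}\|Lx_3+w\|^2.$$

This function is $L$-smooth. Its initial gap is at most

$$\frac{\ell^2}L(4\tau T_1+aT_2)+\frac W{2L}\le\frac{\ell^2}L(16K\tau+u)\le\Delta,$$

so Assumption 1 holds.

Define the switch

$$\chi(x)=\Psi\Big(\frac12+\frac{\|\nabla f(x)\|^2-u}{2\tau}\Big).$$

Let $\Lambda$ be a smooth $1$-periodic function with $|\Lambda|,|\Lambda'|\le1$, such that $|\Lambda'|=1$ outside a set of measure $\epsilon$ per period. A triangle wave with rounded corners will do. Put $\rho(x_3)=\epsilon\sqrt{1+\|x_3\|^2}$ and $J(x_3)=\rho\,\kappa(\langle w,x_3\rangle/\rho)$. The client and server losses are

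$$f_\pm=f\pm\epsilon\sqrt V\,\chi\,\Lambda\big(\langle z,x_4\rangle/\epsilon+\varphi\big),\qquad f_s=f-\chi\cdot\big(F_2-\tilde F_2+J\big).$$

Half of the clients hold $f_+$ and half hold $f_-$.

The compressor acts on $(y_1,y_2,y_3,y_4)$ as follows. It keeps $y_1$ and $y_4$. It replaces $y_2$ by zero with probability $\omega$. It subtracts $w$ from $y_3$ if $W\le\omega(\|y_3\|^2+\|y_4\|^2)$, and keeps $y_3$ otherwise. This satisfies Definition 1.

**Step 3: Dissimilarity.** With $\mathcal V(x)=M(x)-\|\nabla f(x)\|^2$, Assumptions 2 and 3 read

$$\mathcal V\le(B^2-1)\|\nabla f\|^2+\zeta^2,$$

$$\|\nabla f-\nabla f_s\|^2+(1-G^2)\mathcal V\le G^2\|\nabla f\|^2+\xi^2.$$

Where $\|\nabla f\|^2\le u$, both $\chi$ and $\nabla\chi$ vanish, so the left sides are zero.

The gradient $\nabla\chi$ is nonzero only where $\|\nabla f\|^2\le u+\tau$. There, $\|\nabla\chi\|\le\|\Psi'\|_\infty L\sqrt{u+\tau}/\tau$ and $\|x_3\|\le(\sqrt{u+\tau}+\sqrt W)/L$. Consequently, every term containing $\nabla\chi$ in $\nabla f_\pm$ or $\nabla f_s$ is $O(\epsilon)$.

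With $t=\langle w,x_3\rangle/\rho$, we have

$$\nabla J=\kappa'(t)w+\big(\kappa(t)-t\kappa'(t)\big)\nabla\rho,$$

so $\|\nabla J\|\le\sqrt W+O(\epsilon)$ everywhere. The gradients of $J$ and $F_2-\tilde F_2$ lie in different blocks. Using Lemma 2(b), we obtain, uniformly in $x$,

$$\mathcal V\le V\big(1+O(\epsilon)\big),\qquad\|\nabla f-\nabla f_s\|^2\le a+W+O(\epsilon)=u-\tau+O(\epsilon).$$

For small $\epsilon$, (13) and (14) now give both assumptions wherever $\|\nabla f\|^2\ge u$. If $V=0$, Assumption 2 is immediate and (13) is not needed.

**Step 4: A simulated run.** Draw the server's randomness and the compressor coins in advance. At round $k$, let $t_1=k$, and let $t_2$ count the earlier rounds in which at least one client kept block 2. Let $\pi_k$ be the fraction of clients that keep it in round $k$. Stop if $t_2$ reaches $T_2$.

Run the server on the artificial answers

$$\begin{aligned}s^k&=\big(\nabla F_1(x_1^k),\ \nabla\tilde F_2(x_2^k),\ Lx_3^k,\ 0\big),\\q^k&=\big(\nabla F_1(x_1^k),\ p_2^k+\pi_k(\nabla F_2(x_2^k)-p_2^k),\ Lx_3^k,\ 0\big).\end{aligned}\tag{15}$$

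Here $\nabla F_j$ is computed from the first $t_j+1$ frame vectors, and $\nabla\tilde F_2$ from the first $t_2$. The other frame vectors are replaced by zero.

This run is independent of $w,z,\varphi$. Given the coins and the server's randomness, $x^k$ depends only on the first $t_j$ vectors of each frame. Conditionally on those, each later vector is uniform on the unit sphere of a subspace of dimension at least $m-T_j$. By Markov's inequality, it fails to be $\delta$-orthogonal to $x_j^k$ with probability at most $1/(\delta^2(m-T_j))$. Similarly, $w$ or $z$ fails to be $\delta$-orthogonal to a vector independent of it with probability at most $1/(\delta^2m)$.

Call the run *good* if it does not stop early and the following hold for all $k\le K$, with $p^K=0$:

1. For $j=1,2$, the block $x_j^k$ is $\delta$-orthogonal to every vector of frame $j$ after the first $t_j$.
2. The vector $w$ is $\delta$-orthogonal to $x_3^k$ and to $Lx_3^k-p_3^k$, and $z$ is $\delta$-orthogonal to $p_4^k$.
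3. $|\Lambda'(\langle z,x_4^k\rangle/\epsilon+\varphi)|=1$.

With two independent coins or one shared coin per round, the final count $t_2$ is binomial with mean at most $2(1-\omega)K$. So the run stops early with probability at most $1/4$. By Chebyshev's inequality, this probability tends to zero as $K\to\infty$.

Condition 3 fails with probability at most $(K+1)\epsilon$. Conditions 1 and 2 fail with probability tending to zero as $m\to\infty$. The run can therefore be made good with probability at least $1/2$, and with probability tending to one as $K\to\infty$.

**Step 5: A good simulated run is the real run.** Take $\epsilon$ small enough that $(1-\epsilon)(u+3\tau)>u+\tau$. Take $\delta$ small enough for both uses of Lemma 2, with $\delta^2\le\epsilon$ and $(1-\delta^2)(W+V)\ge W/\omega$.

On a good run, Lemma 2(c) and (11) give

$$\|\nabla f(x^k)\|^2\ge(1-\epsilon)(4\tau+a+W)=(1-\epsilon)(u+3\tau)>u+\tau.\tag{16}$$

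Hence $\chi=1$ near $x^k$. If also $\delta\sqrt W\le\epsilon$, which we may assume, then $|\langle w,x_3^k\rangle|<\rho(x_3^k)$. So $J=\langle w,x_3\rangle$ near $x_3^k$. Together with Lemma 2(c), this shows that the true server gradient is the vector $s^k$ in (15).

By condition 3, the last two blocks of the compressor inputs are

$$\big(Lx_3^k-p_3^k+w,\ \ \pm\sqrt V\,z-p_4^k\big),$$

with each sign held by half of the clients. By condition 2 and (11), their squared norm is at least $(1-\delta^2)(W+V)\ge W/\omega$. Every client therefore subtracts $w$, and the terms $\pm\sqrt Vz$ cancel in the average. By Lemma 2(c) again, the true aggregate is the vector $q^k$ in (15).

By induction on $k$, the real and simulated runs coincide whenever the latter is good. Then (16) holds for all $k\le K$. Averaging over the random instance yields a fixed instance with at least the same success probability. ∎
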